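# A Multiscale Root-Unroot Algorithm for Rough and Vanishing Densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct a randomized root transform that turns a sample of size $n$ from a density $f$ on $[0,1]$ into regression data on a dyadic grid of any size. For every $f$ we bound the Wasserstein distance between the whole transformed vector and a Gaussian regression sample. Any Lipschitz regression procedure then gives, in one call, a density estimator whose Hellinger risk is bounded by its regression risk, with leading constant one, plus an explicit remainder.

Suppose that $\sqrt f$ lies in a Besov ball with $\alpha>(1/p-1/2)_+$. The error of the reduction is then at most of the minimax order $n^{-2\alpha/(1+2\alpha)}$, even if $f$ vanishes or is unbounded. It is of smaller order once $\inf f\gg n^{-2\alpha/(1+2\alpha)}$. On large enough balls and with at least $n$ bins, no transform improves either statement.

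With a suitable wavelet procedure, the estimator adapts to the minimax rate without a logarithmic factor or a lower bound on $f$. When $2\alpha^2/(1+2\alpha)\ge 1/p-1/2$, this takes $O(n\log n)$ operations.

**Keywords:** Adaptation; Besov ball; Density estimation; Hellinger distance; Quantile coupling; Root-unroot transform; Wasserstein distance.

## 1 Introduction

A sample from a density $f$ resembles a noisy observation of $\sqrt f$. Brown, Cai, Zhang, Zhao and Zhou (2010), henceforth BCZZZ, made an algorithm of this resemblance. They count the observations in $T\asymp n^{3/4}$ bins, replace each count $N$ by $\sqrt{N+1/4}$, denoise by the block thresholding rule of Cai (1999), and then square and normalize. Their main theorem bounds the squared Hellinger risk over a Besov ball $B^\alpha_{p,q}$ by a multiple of
$$\rho_n=n^{-2\alpha/(1+2\alpha)},$$
with an extra logarithmic factor when $p<2$. It assumes that $f\ge\epsilon$ for a fixed $\epsilon>0$ and that
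$$\frac{2\alpha^2-\alpha/3}{1+2\alpha}>\frac1p. \tag{1}$$

BCZZZ expect other regression procedures to serve equally well, but their proof is specific to block thresholding. On the scale of the risk, their bound on the total error of the normal approximation is of order $T^2/n^2\asymp n^{-1/2}$. This exceeds $\rho_n$ as soon as $\alpha>1/2$. The bound deteriorates further if the bins are refined or the density is small.

In this paper we change the root transform so that the approximation error can be controlled independently of the regression procedure. We write the vector of root counts as a sum of contributions from dyadic splits. The splits that appear unbalanced are kept, and every other one is replaced by a normal score. We prove a bound for this transform that holds for every density and every dyadic number of bins (Theorem 1). It strengthens the main theorem of BCZZZ in three ways.

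- Block thresholding can be replaced by any Lipschitz procedure. Over Besov balls for $\sqrt f$ with $\alpha>(1/p-1/2)_+$, the regression risk carries over with constant $1+o(1)$ and remainder $o(\rho_n)$, provided $\inf f\gg\rho_n$ (Corollary 1).
- For the rate alone, positivity and the logarithmic factor both disappear. With about $n$ bins, (1) is relaxed to $2\alpha^2/(1+2\alpha)\ge1/p-1/2$. With more bins it is relaxed to $\alpha>(1/p-1/2)_+$ (Corollary 2).
- The accuracy of the reduction is optimal. Lower bounds valid for all transforms show that $\rho_n$ is the exact threshold for $\inf f$. For a fixed lower bound on $f$ and $\alpha\min(p,2)<1$, they also match our error up to logarithms (Theorems 2 and 3).

The closest earlier reductions come from asymptotic equivalence. Nussbaum (1996) proved equivalence with white noise for densities of smoothness above $1/2$ that are bounded away from zero. Brown, Carter, Low and Zhang (2004) gave explicit maps. Equivalence covers all procedures, but it fails at smoothness $1/2$ (Brown and Zhang, 1998) and for small densities (Ray and Schmidt-Hieber, 2018, 2019). By restricting attention to Lipschitz procedures we pass both barriers.

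Several ingredients are borrowed. Normal scores of binomial splits come from Komlós, Major and Tusnády (1975) and from Brown, Carter, Low and Zhang (2004). A related multiscale variance stabilization is due to Fryzlewicz and Nason (2004). Donoho, Johnstone, Kerkyacharian and Picard (1996) used Gaussian approximation in the Wasserstein (Mallows) metric to analyze thresholding of the wavelet coefficients of $f$. Our rule for selecting splits is modeled on false discovery rate thresholding (Abramovich et al., 2006).

The rate $\rho_n$ itself is known to be attainable without positivity, by estimators built from tests over nets (Birgé, 2006, 2007). Those estimators are not computationally practical. Aya-Moreno, Geenens and Penev (2018) estimate the wavelet coefficients of $\sqrt f$ by nearest neighbors. Compton and Li (2026) obtain near-linear time Hellinger estimators for structured classes, with logarithmic losses. Our contribution is the fast general reduction and its optimality. It does not cover discontinuous procedures such as hard thresholding, and we do not treat the pointwise and $L_2$ losses that BCZZZ also consider.

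Section 2 defines the transform, Section 3 the estimator, and Section 4 a wavelet implementation. The results are stated in Section 5 and proved in Section 6.

## 2 Multiscale root transform

Let $X_1,\dots,X_n$, $n\ge2$, be independent with density $f$ on $[0,1]$. Let $\mathcal I_j$ be the set of dyadic intervals of length $2^{-j}$, and write $I',I''$ for the left and right halves of $I$. The bins are the $T=2^J$ members of $\mathcal I_J$, where $J\ge1$. Let $N_I$ be the number of observations in $I$, and put $\lambda_I=n\int_If$. The regression data that we wish to imitate are
$$Y^*=\mu+\tfrac12z,\qquad \mu=(\sqrt{\lambda_I})_{I\in\mathcal I_J}, \tag{2}$$
where $z$ is standard normal in $\mathbb R^T$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the norm of $L^2[0,1]$.

Let $u_I\in\mathbb R^T$ be the indicator of the bins inside $I$, scaled to unit length, and let $v_I=(u_{I'}-u_{I''})/\sqrt2$. The vector $u_{[0,1]}$ and the $v_I$ form the Haar basis of $\mathbb R^T$. Define the true and observed imbalances
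$$\delta_I=\frac{\lambda_{I'}-\lambda_{I''}}{\lambda_I},\qquad \hat\delta_I=\frac{N_{I'}-N_{I''}}{N_I},$$
with $0/0=0$. For $|\delta|\le1$ put
$$a(\delta)=1-\frac{\sqrt{1+\delta}+\sqrt{1-\delta}}2,\qquad b(\delta)=\frac{\sqrt{1+\delta}-\sqrt{1-\delta}}2,\qquad d_I(\delta)=b(\delta)v_I-a(\delta)u_I.$$
Elementary algebra gives
$$0\le a(\delta)\le\delta^2,\qquad |b(\delta)|\le|\delta|,\qquad |b(\delta)-\delta/2|\le\delta^2. \tag{3}$$
Since $\sqrt{\lambda_{I'}}u_{I'}+\sqrt{\lambda_{I''}}u_{I''}=\sqrt{\lambda_I}\{u_I+d_I(\delta_I)\}$, telescoping yields
$$\mu=\sqrt n\,u_{[0,1]}+\sum_{j<J}\sum_{I\in\mathcal I_j}\sqrt{\lambda_I}\,d_I(\delta_I). \tag{4}$$

The vector of root counts has the same expansion, with terms $\sqrt{N_I}\,d_I(\hat\delta_I)$. Each of these terms departs from normality, even when $\delta_I=0$. For a nearly balanced split we therefore prefer the normal score
$$\zeta_I=\Phi^{-1}\{(1-U_I)F_{N_I}(N_{I'}-1)+U_IF_{N_I}(N_{I'})\}. \tag{5}$$
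Here $F_N$ is the Binomial$(N,1/2)$ distribution function, and the $U_I$ are auxiliary independent uniform variables on $(0,1)$. The score is exactly standard normal when $\delta_I=0$.

The data decide between the two. For $j<J$ and $t=0,1,\dots$, form the groups and weights
$$\mathcal S_{j,t}=\{I\in\mathcal I_j:N_I\ge1,\ \lfloor\zeta_I^2\rfloor=t\},\qquad W_{j,t}=\sum_{I\in\mathcal S_{j,t}}\frac1{N_I}.$$
Call the members of $\mathcal S_{j,t}$ *retained* if
$$W_{j,t}>x_{j,t}:=8\cdot2^je^{-t/8}. \tag{6}$$
With one more independent standard normal variable $\zeta_0$, the *multiscale root transform* is
$$Y=\Big(\sqrt n+\frac{\zeta_0}2\Big)u_{[0,1]}+\sum_{I\text{ retained}}\sqrt{N_I}\,d_I(\hat\delta_I)+\frac12\sum_{I\text{ not retained}}\zeta_Iv_I. \tag{7}$$
Both sums run over the levels $j<J$. The numerical constants in (6) were chosen to simplify the proof.

## 3 Density estimation through regression

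A regression procedure is a map $D:\mathbb R^T\to L^2[0,1]$. Its regression risk at $f$ is
$$R(D,f)=E\|D(Y^*)-\sqrt f\|^2.$$
We call $D$ *$L$-Lipschitz* if $\|D(y)-D(y')\|\le Ln^{-1/2}|y-y'|$ for all $y,y'$. The scaling reflects the fact that $|\mu|=\sqrt n$.

When applied to orthonormal coefficients of $n^{-1/2}y$, projections, soft thresholding and all convex penalized least squares rules have $L=1$. Blockwise positive-part James–Stein rules, including the one in BCZZZ, have $L=2$. Indeed, the Jacobian of $x\mapsto(1-c/|x|^2)_+x$ is symmetric with eigenvalues in $[0,2]$.

The estimator is computed in four steps.

1. **Binning:** Count the observations in the $T$ bins.
2. **Root transform:** Compute $Y$ from (7).
3. **Regression:** Compute $\hat g=D(Y)$.
4. **Unroot and normalize:** Return $\tilde f=\hat g^2/\|\hat g\|^2$, or $\tilde f=1$ if $\hat g=0$.

**Remark 1** The score (5) takes $O(1+N_I)$ operations if $\Phi^{-1}$ and uniform draws have unit cost. Steps 1 and 2 therefore take $O((n+T)\log T)$ operations. They use no knowledge of $f$ or $D$.

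## 4 Wavelets and sorted thresholding

Fix compactly supported orthonormal wavelets $\phi,\psi$ with $r\ge1$ continuous derivatives, where $\int\phi=1$ and $\psi$ has $r$ vanishing moments. After periodization, the constant $1$ and the $\psi_{j,k}$, $j\ge0$, $1\le k\le2^j$, form an orthonormal basis of $L^2[0,1]$. Write $\theta_j=(\langle g,\psi_{j,k}\rangle)_k$ for the coefficients of a function $g$ at level $j$.

For $\theta\in\mathbb R^N$, let $|\theta|_{(1)}\ge\dots\ge|\theta|_{(N)}$ be its ordered absolute entries. With $\sigma=1/(2\sqrt n)$, set
$$|\theta|_*=\sum_{i=1}^Nw_i|\theta|_{(i)},\qquad w_i=\sqrt{8\log(eN/i)},\qquad S(y)=\arg\min_\theta\{\tfrac12|y-\theta|^2+\sigma|\theta|_*\}.$$
This is the SLOPE rule of Bogdan et al. (2015), who compute it in $O(N\log N)$ operations. Being a proximal map, it is nonexpansive.

To define the procedure $D_0(y)$, take the discrete wavelet transform of $n^{-1/2}\sum_ky_k\phi_{J,k}$. Keep the constant term, apply $S$ at each level $j<J$, and reconstruct. Then $D_0$ is $1$-Lipschitz and costs $O(T\log T)$ operations.

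## 5 Theoretical properties

We measure the error of a transform $Y$ by the normalized squared Wasserstein distance
$$\mathcal E(f)=n^{-1}\inf E|Y-Y^*|^2,$$
where the infimum is over all couplings of $Y$ with the vector (2). For the transform (7) it is governed by
$$\Omega_j=\sum_{I\in\mathcal I_j}\delta_I^2\min(1,\lambda_I)\in[0,2^j].$$

**Theorem 1** *There is an absolute constant $C$ such that, for every density $f$ on $[0,1]$, every $n\ge2$ and every $T=2^J$, the transform (7) satisfies*
$$\sqrt{\mathcal E(f)}\le\frac C{\sqrt n}\Big(\log n+\sum_{j<J}\sqrt{\Omega_j}\,\log\frac{2^{j+3}}{\Omega_j}\Big), \tag{8}$$
*where terms with $\Omega_j=0$ are zero. For every $L$-Lipschitz procedure $D$, with $R=R(D,f)$,*
$$\Big(E\big\|\sqrt{\tilde f}-\sqrt f\big\|^2\Big)^{1/2}\le\sqrt R+R+\frac{L^2}n+3L\sqrt{\mathcal E(f)}. \tag{9}$$

We now evaluate (8) on Besov balls. Let $\mathcal G(M,\epsilon)$ be the set of densities $f\ge\epsilon$ for which $g=\sqrt f$ satisfies
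$$\Big|\int g\Big|+\Big\|\big(2^{j(\alpha+1/2-1/p)}\|\theta_j\|_{\ell^p}\big)_{j\ge0}\Big\|_{\ell^q}\le M.$$
The value $\epsilon=0$ is allowed. All the remaining results assume
$$1\le p,q\le\infty,\qquad (1/p-1/2)_+<\alpha<r. \tag{10}$$
Put $\bar p=\min(p,2)$ and $s=\alpha+1/2-1/\bar p>0$.

**Theorem 2** *Assume (10) and let $Y$ be given by (7).*

*(i) There are $C,c>0$, depending only on $\alpha,p,M$ and the wavelet, such that for all $n$, $T$ and $0\le\epsilon\le1$,*
$$\sup_{\mathcal G(M,\epsilon)}\mathcal E(f)\le C\rho_n(1+\epsilon/\rho_n)^{-c}.$$

*(ii) For $\epsilon>0$, with $C$ depending also on $\epsilon$,*
$$\sup_{\mathcal G(M,\epsilon)}\mathcal E(f)\le\begin{cases}Cn^{-\alpha\bar p}(\log n)^2,&\alpha\bar p<1,\\ Cn^{-1}(\log n)^{10},&\alpha\bar p\ge1.\end{cases}$$

Inserting part (i) into (9) gives the following at once.

**Corollary 1** *Assume (10) and let $\epsilon_n/\rho_n\to\infty$. Let $D_n$ be $L$-Lipschitz procedures, with $L$ fixed, whose maximal regression risk $R_n$ over $\mathcal G(M,\epsilon_n)$ tends to zero. Then*
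$$\sup_{\mathcal G(M,\epsilon_n)}E\big\|\sqrt{\tilde f}-\sqrt f\big\|^2\le(1+o(1))R_n+o(\rho_n).$$

For the rate of convergence, no lower bound on $f$ is needed.

**Corollary 2** *Assume (10), and use $D_0$ with $T\ge n$ and $J\le\lceil\log_2n\rceil^2$. If $T^{-2s}\le\rho_n$, then*
$$\sup_{\mathcal G(M,0)}E\big\|\sqrt{\tilde f}-\sqrt f\big\|^2\le Cn^{-2\alpha/(1+2\alpha)}, \tag{11}$$
*with $C$ independent of $n$ and $T$. In particular:*

- *For $J=\lceil\log_2n\rceil$, the estimator takes $O(n\log n)$ operations, and (11) holds whenever $2\alpha^2/(1+2\alpha)\ge1/p-1/2$.*
- *For $J=\lceil\log_2n\rceil^2$, the cost is quasi-polynomial, and (11) holds throughout (10).*

**Remark 2** BCZZZ place the Besov condition on $f$ itself. Condition (1) implies $\alpha>1/p$, so their densities are bounded above and below, and their class lies in some $\mathcal G(M',\epsilon)$ (Runst, 1986). Condition (1) also implies the condition in the first case of Corollary 2. That case therefore covers their classes, without the logarithmic factor.

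The last theorem shows that the errors in Theorem 2 are inherent in the problem.

**Theorem 3** *Assume (10) and let $M\ge M_0$, where $M_0$ depends only on $\alpha,p,q$ and the wavelet. Let $Y$ be any randomized function of the sample with values in $\mathbb R^T$. The following hold for all large $n$, with $c>0$ independent of $n$, $T$ and $Y$.*

*(i) If $T\ge n$ and $\epsilon\le A\rho_n$ for a fixed $A$, then $\sup_{\mathcal G(M,\epsilon)}\mathcal E(f)\ge c\rho_n$.*

*(ii) If $T\ge1600n$, $\epsilon<1$ is fixed and $\alpha\bar p<1$, then $\sup_{\mathcal G(M,\epsilon)}\mathcal E(f)\ge cn^{-\alpha\bar p}$.*

Thus, for $M\ge M_0$ and $T\ge n$, a reduction with error $o(\rho_n)$ on $\mathcal G(M,\epsilon_n)$ exists if and only if $\epsilon_n/\rho_n\to\infty$. Whenever one exists, (7) is such a reduction.

### 5.1 Outline of the proofs

Consider a single nonempty split. If $N_I\delta_I^2$ is small, its normal score has squared coupling error $O(\delta_I^2)$. Otherwise its root term has squared error of that order. An oracle who knew which case applied would therefore pay $O(\Omega_j)$ at level $j$. We show that rule (6) does nearly as well.

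The $\delta_I$ are first differences, so smoothness above one does not make them smaller. We use instead the fact that they are relative differences. The contribution of a polynomial piece of $\sqrt f$ to $\Omega_j$ is bounded, whatever its size and wherever it vanishes. Piecewise polynomial approximation then yields Theorem 2.

## 6 Proofs

In Sections 6.1 and 6.2 the constants are absolute. Later they may depend on the Besov parameters and the wavelet.

### 6.1 Coupling for a single split

We use three published inequalities. Here $W_2$ denotes the quadratic Wasserstein distance, which on the line is attained by the monotone coupling.

- *Tusnády's inequality* (Bretagnolle and Massart, 1989). Let $x(z)=\min\{x:F_N(x)\ge\Phi(z)\}$ and $H(z)=x(z)-N/2-\sqrt Nz/2$. Then $|x(z)-N/2|\le1+\sqrt N|z|/2$ and $|H(z)|\le1+z^2/8$.
- *Talagrand (1996).* For any law $P$ on $\mathbb R$, $W_2^2(P,N(m,1))\le2\,\mathrm{KL}(P\,\|\,N(m,1))$.
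- *Rio (2009).* If the $\xi_i$ are i.i.d. with mean zero and variance one, the squared $W_2$ distance from $N^{-1/2}\sum_{i\le N}\xi_i$ to $N(0,1)$ is at most $CE\xi_1^4/N$.

Let $N\ge1$, let $X$ be Binomial$(N,(1+\delta)/2)$, and put $\hat\delta=2X/N-1$. Define $\zeta$ from $X$ and a uniform variable $U$ as in (5). Define $Z$ by the same formula and the same $U$, but with the true distribution function of $X$. Then $Z$ is standard normal, and both $X$ and $\zeta$ are nondecreasing functions of $Z$. Let $u,v$ be orthonormal vectors and $d(\delta)=b(\delta)v-a(\delta)u$.

**Lemma 1** *(i) For every $\delta$, $\ |\sqrt N d(\hat\delta)-\frac12\zeta v|^2\le C(1+\zeta^2)^2/N$.*

*(ii) If $N\delta^2\le1/16$, then $P(\zeta^2\ge t)\le2e^{-t/4}$ for $t\ge0$, and*
$$E|\tfrac12\zeta v-\sqrt Nd(\delta)-\tfrac12Zv|^2\le C\delta^2.$$

*(iii) If $N\delta^2>1/16$, then*
$$E|\sqrt Nd(\hat\delta)-\sqrt Nd(\delta)-\tfrac12Zv|^2\le C\delta^2.$$

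*Proof:* (i) We have $X=x(\zeta)$. Hence $\sqrt N|\hat\delta|\le|\zeta|+2$ and $\sqrt N\hat\delta-\zeta=2H(\zeta)/\sqrt N$. Now apply (3).

(ii) The likelihood ratio with respect to $\delta=0$ has second moment $(1+\delta^2)^N\le e^{1/16}$. Under $\delta=0$ we have $P(\zeta^2\ge t)\le e^{-t/2}$. The Cauchy–Schwarz inequality gives the tail bound.

Put $\tau=\log\{(1+\delta)/(1-\delta)\}$ and $m=\tau\sqrt N/2$. Since $|\delta|\le1/(4\sqrt N)$, we have $|\tau|\le3|\delta|<1$, $|m|\le1$ and $|\tau-2\delta|\le C\delta^2$. The density of $\zeta$ is proportional to $e^{\tau x(z)}\varphi(z)$, and hence to $e^{\tau H(z)}\varphi(z-m)$, where $\varphi$ is the standard normal density.

Let $\Lambda(w)=\log\int e^{wH(z)}\varphi(z-m)\,dz$. The bound on $H$ gives $0\le\Lambda''(w)\le C$ for $|w|\le1$. The Kullback–Leibler divergence of the law of $\zeta$ from $N(m,1)$ is therefore
$$\tau\Lambda'(\tau)-\Lambda(\tau)=\int_0^\tau w\Lambda''(w)\,dw\le C\delta^2.$$
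Talagrand's inequality yields $E(\zeta-m-Z)^2\le C\delta^2$. Finally, by (3),
$$|m/2-\sqrt Nb(\delta)|+\sqrt Na(\delta)\le C\sqrt N\delta^2\le C|\delta|.$$

(iii) Any binomial variable $B$ satisfies
$$E(\sqrt B-\sqrt{EB})^2\le\min(1,2EB). \tag{12}$$
Indeed, when $EB>0$ the left side is at most $\mathrm{Var}(B)/EB$, and it is always at most $2EB$. Applied to $X$ and $N-X$, this bounds the expectation in (iii) by a constant. That suffices if $|\delta|>1/2$.

Suppose $|\delta|\le1/2$. Then $|d'(\delta)-v/2|\le C|\delta|$, and for all $\hat\delta\in[-1,1]$,
$$|d(\hat\delta)-d(\delta)-d'(\delta)(\hat\delta-\delta)|\le C(\hat\delta-\delta)^2.$$
Also $NE(\hat\delta-\delta)^2\le1$ and $NE(\hat\delta-\delta)^4\le C/N$. Rio's inequality gives
$$E\{\sqrt N(\hat\delta-\delta)-\sqrt{1-\delta^2}\,Z\}^2\le C/N.$$
Together these bound the expectation by $C(\delta^2+1/N)$, and $1/N<16\delta^2$. ∎

### 6.2 Proof of Theorem 1

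*The coupling.* Define $Z_I$ by (5) with the Binomial$(N_I,(1+\delta_I)/2)$ distribution function. If $N_I=0$, then $Z_I=\zeta_I$.

Let $\mathcal F_j$ be generated by $\zeta_0$, the counts at levels up to $j$, and the $U_I$ at levels below $j$. Given $\mathcal F_j$, the pairs $(N_{I'},U_I)$, $I\in\mathcal I_j$, are independent, and $N_{I'}$ has the binomial law just named. The $Z_I$ at level $j$ are thus conditionally independent and standard normal, and they are $\mathcal F_{j+1}$-measurable. It follows that $\zeta_0$ and all the $Z_I$ are independent standard normal variables. Hence
$$Y^*=\mu+\tfrac12\zeta_0u_{[0,1]}+\tfrac12\sum_IZ_Iv_I$$
has the law (2).

Let $y_I$ be the term of (7) indexed by $I$. By (4),
$$Y-Y^*=\sum_{j<J}\Xi_j,\qquad \Xi_j=\sum_{I\in\mathcal I_j}\{y_I-\sqrt{\lambda_I}d_I(\delta_I)-\tfrac12Z_Iv_I\}.$$
The summands of $\Xi_j$ have disjoint supports. We shall prove that
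$$E|\Xi_j|^2\le C\Omega_j\log^2(2^{j+3}/\Omega_j)+C\min(1,n2^{-j}). \tag{13}$$
Then (8) follows from Minkowski's inequality, since $\sum_j\min(1,n2^{-j})^{1/2}\le C\log n$.

*The oracle choice.* Fix $j$. Call $I\in\mathcal I_j$ *strong* if $N_I\delta_I^2>1/16$, and *weak* otherwise. This classification is $\mathcal F_j$-measurable. Let $\Xi_j^\circ$ be the value that $\Xi_j$ would take if exactly the strong intervals were retained. By Lemma 1(ii) and (iii), (3) and (12),
$$E|\Xi_j^\circ|^2\le C\sum_{I\in\mathcal I_j}\delta_I^2\{P(N_I\ge1)+E(\sqrt{N_I}-\sqrt{\lambda_I})^2\}\le C\Omega_j. \tag{14}$$

*The cost of selection.* Write $x_t=x_{j,t}$, and split $W_{j,t}=W_t^0+W_t^1$ into the weights of its weak and its strong members. The wrongly treated members of $\mathcal S_{j,t}$ have total weight $M_t=W_t^0$ if the group is retained, and $M_t=W_t^1$ otherwise. By Lemma 1(i),
$$|\Xi_j-\Xi_j^\circ|^2\le C\sum_t(1+t)^2M_t. \tag{15}$$
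Moreover,
$$M_t\le\min(W_t^1,x_t)+W_t^0\,1\{W_t^0>x_t/2\}. \tag{16}$$
To see this, note that $W_t^1\le x_t$ if the group is not retained. If it is retained and $W_t^0\le x_t/2$, then $W_t^1>x_t/2\ge W_t^0$.

A strong interval has $1/N_I<16\delta_I^2$, so $E\sum_tW_t^1\le16\Omega_j$. If $\Omega_j>0$, put $t_0=8\log(2^j/\Omega_j)$. Then
$$E\sum_t(1+t)^2\min(W_t^1,x_t)\le16(1+t_0)^2\Omega_j+\sum_{t>t_0}(1+t)^2x_t\le C(1+t_0)^2\Omega_j. \tag{17}$$
If $\Omega_j=0$, the left side vanishes.

Given $\mathcal F_j$, the variable $W_t^0$ is a sum of at most $\min(n,2^j)$ independent terms in $[0,1]$. By Lemma 1(ii), its conditional mean $m_t$ satisfies
$$m_t\le2\min(n,2^j)e^{-t/4}\le x_t/4,$$
and its conditional variance is at most $m_t$. On the event $W_t^0>x_t/2$ we have $W_t^0\le8(W_t^0-m_t)^2/x_t$. Therefore
$$E\,W_t^01\{W_t^0>x_t/2\}\le2\min(1,n2^{-j})e^{-t/8}. \tag{18}$$
Combining (14)–(18) proves (13).

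*Normalization.* Put $g=\sqrt f$, $\ell=\|D(Y)-g\|$ and $\ell_*=\|D(Y^*)-g\|$, for any coupling. If $\hat g\ne0$, let $\vartheta\in[0,\pi/2]$ be the angle between the nonnegative functions $|\hat g|$ and $g$. Then $\sin\vartheta\le\min(1,\ell)$, and
$$\big\|\sqrt{\tilde f}-g\big\|=2\sin(\vartheta/2)\le\sin\vartheta\,(1+\sin\vartheta)\le\ell+\min(\ell,\ell^2).$$
The final bound also holds if $\hat g=0$, since then $\ell=1$. It is a $3$-Lipschitz function of $\ell$, so
$$\big\|\sqrt{\tilde f}-g\big\|\le\ell_*+\ell_*^2+3Ln^{-1/2}|Y-Y^*|.$$
The Gaussian Poincaré inequality gives $\mathrm{Var}(\ell_*^2)\le RL^2/n$, whence $(E\ell_*^4)^{1/2}\le R+L^2/n$. Minkowski's inequality and an infimum over couplings give (9). ∎

### 6.3 Imbalances and polynomial approximation

For real $\nu\ge1$, put $\Omega_j(\nu)=\sum_{I\in\mathcal I_j}\delta_I^2\min(1,\nu\int_If)$, so that $\Omega_j=\Omega_j(n)$. Write $\|\cdot\|_I$ for the norm of $L^2(I)$. Let $e_I$ be the distance in $L^2(I)$ from $g=\sqrt f$ to the polynomials of degree less than $r$. For a function $G$, put
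$$o_I(G)=\inf_{c\in\mathbb R}\|G-c\|_I,\qquad V_I(G)=\frac{o_I(G)}{1+\|G\|_I}\le1.$$

**Lemma 2** *If $P$ is a polynomial of degree less than $r$, then $\sum_{I\in\mathcal I_j}V_I(P)^2\le C_r$ for all $j$.*

*Proof:* We may assume that $P$ is not constant. Suppose $I$ is at distance at least $k2^{-j}$ from the real parts of all roots of $P$, where $k\ge r$. Then $|P'/P|\le r2^j/k$ on $I$. So $P$ has constant sign on $I$, and $\log|P|$ varies there by at most $r/k\le1$. Hence $o_I(P)\le(2r/k)\|P\|_I$.

For each $k\ge0$, at most $4r$ intervals have distance in $[k2^{-j},(k+1)2^{-j})$. Use $V_I\le1$ for $k<r$ and sum over $k$. ∎

**Lemma 3** *For every density, every $j\ge0$ and every $\nu\ge1$,*
$$\sqrt{\Omega_j(\nu)}\le C\min(1,\sqrt\nu2^{-j})+C\sum_{l=0}^j\Big(\sum_{K\in\mathcal I_l}\min\{1,\ \nu e_K^22^{l-j}(1+j-l)^4\}\Big)^{1/2}.$$

*Proof:* Put $G=\sqrt\nu g$. Comparison with a constant shows that $\big|\|G\|_{I'}-\|G\|_{I''}\big|\le\sqrt2o_I(G)$. Thus $|\delta_I|\,\|G\|_I\le2o_I(G)$, and
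$$\Omega_j(\nu)\le16\sum_{I\in\mathcal I_j}V_I(G)^2.$$

Let $P_K$ be the projection of $G$ in $L^2(K)$ onto the polynomials of degree less than $r$, extended by zero. Put $E_K=P_{K'}+P_{K''}-P_K$, so that $\|E_K\|\le\sqrt\nu e_K$. Let $I\in\mathcal I_j$ lie in $K\in\mathcal I_l$ with $l<j$. Equivalence of norms on polynomials gives
$$\|E_K\|_I\le C2^{-(j-l)/2}\sqrt\nu e_K,\qquad o_I(E_K)\le C2^{-3(j-l)/2}\sqrt\nu e_K. \tag{19}$$

Set $\tau_l=2^{(j-l)/2}(1+j-l)^{-2}$. For $l<j$, call $K\in\mathcal I_l$ *large* if $\sqrt\nu e_K>\tau_l$, and *small* otherwise. Then
$$\sum_{I\in\mathcal I_j}P_I=P+Q,\qquad P=P_{[0,1]}+\sum_{K\text{ large}}E_K,\qquad Q=\sum_{K\text{ small}}E_K.$$
By (19), $\|Q\|_I\le C$ for every $I\in\mathcal I_j$. Hence $1+\|P\|_I\le C(1+\|P+Q\|_I)$. Since $V_I$ is $2$-Lipschitz on $L^2(I)$ and bounded by one,
$$V_I(G)\le CV_I(P)+o_I(Q)+2\min(1,\sqrt\nu e_I). \tag{20}$$
We bound the $\ell^2(\mathcal I_j)$ norm of each term. The last one gives the summand $l=j$ in the statement.

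Let $k$ be the number of large intervals. Then $P$ has at most $1+3k$ polynomial pieces, each a union of members of $\mathcal I_j$. If $k\ge1$, Lemma 2 gives $\sum_IV_I(P)^2\le Ck$, and each large interval contributes one to an inner sum in the statement. If $k=0$, then $P$ is a polynomial with $\|P\|\le\sqrt\nu$. In that case Lemma 2 and the bound $o_I(P)\le C\sqrt\nu2^{-3j/2}$ give $\sum_IV_I(P)^2\le C\min(1,\nu4^{-j})$.

Finally, (19) and Minkowski's inequality give
$$\Big(\sum_Io_I(Q)^2\Big)^{1/2}\le C\sum_{l<j}2^{-(j-l)}\Big(\sum_{K\in\mathcal I_l\text{ small}}\nu e_K^2\Big)^{1/2}.$$
This has the required form because $2^{-(j-l)}\le1/\tau_l$. ∎

### 6.4 Proof of Theorem 2

By Hölder's inequality we may replace $p$ by $\bar p$. So assume that $1\le p\le2$ and $\|\theta_i\|_{\ell^p}\le M2^{-is}$ for all $i$.

We first bound the $e_K$ for $K\in\mathcal I_l$. By Taylor's formula, a wavelet at level $i<l$ is within $C2^{-(l-i)(r+1/2)}$ of a polynomial in $L^2(K)$. It meets at most $C2^{l-i}$ such intervals, and each interval meets boundedly many wavelets of level $i$. A level $i\ge l$ contributes to $e_K$ at most the $\ell^2$ norm, and hence the $\ell^p$ norm, of the coefficients whose wavelets meet $K$. Each of these wavelets meets boundedly many $K$. Since $r>\alpha$ and $s>0$,
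$$\Big(\sum_{K\in\mathcal I_l}e_K^p\Big)^{1/p}\le C\sum_{i<l}2^{-(l-i)(r+1/2-1/p)}2^{-is}+C\sum_{i\ge l}2^{-is}\le C2^{-ls}.$$
Using $\min(1,x^2)\le x^p$ in Lemma 3, we obtain
$$\sqrt{\Omega_j(\nu)}\le C\min(1,\sqrt\nu2^{-j})+C\sum_{l=0}^j(1+j-l)^22^{l/2}\min\{1,\nu2^{-j-2\alpha l}\}^{p/4}. \tag{21}$$

(i) Define $j_\nu$ by $2^{j_\nu}=\nu^{1/(1+2\alpha)}$. By (10) we can choose $\gamma\le p$ with
$$\frac1{\alpha+1/2}<\gamma<\frac1\alpha.$$
Write $j=j_\nu+i$ and $l=j-k$. Since $\min(1,x)^{p/4}\le x^{\gamma/4}$, the summand in (21) is at most
$$2^{j_\nu/2}\,2^{-i\{\gamma(\alpha+1/2)-1\}/2}\,(1+k)^22^{-k(1-\gamma\alpha)/2},$$
which is summable in $k$. Also $\min(1,\sqrt\nu2^{-j})\le2^{j_\nu/2}2^{-j/(1+2\alpha)}$. Use these bounds for $i\ge0$, and $\Omega_j(\nu)\le2^j$ for $i<0$. For some $c_1>0$ this gives
$$\Omega_j(\nu)\le C2^{j_\nu}2^{-c_1|j-j_\nu|}. \tag{22}$$

Now write $j=j_n+i$ and note that $2^{j_n}=n\rho_n$. If $f\ge\epsilon>0$, then $(2^j/\epsilon)\int_If\ge1$ for every $I\in\mathcal I_j$. By (22),
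$$\Omega_j\le\Omega_j(2^j/\epsilon)\le Cn\rho_n(2^i\rho_n/\epsilon)^{1/(1+2\alpha)}. \tag{23}$$
If $\epsilon>\rho_n$, take a geometric mean of (22) at $\nu=n$ and (23), with a small weight on (23). Otherwise use (22) alone. In both cases, for some $c_2>0$,
$$\Omega_j\le Cn\rho_n\,2^{-c_2|i|}(1+\epsilon/\rho_n)^{-c_2}.$$

For $0<\eta<1/4$ we have $\sqrt{\Omega_j}\log(2^{j+3}/\Omega_j)\le C_\eta\Omega_j^{1/2-\eta}2^{j\eta}$. Taking also $\eta<c_2/4$ and summing the geometric series gives
$$\sum_j\sqrt{\Omega_j}\log\frac{2^{j+3}}{\Omega_j}\le C\sqrt{n\rho_n}\,(1+\epsilon/\rho_n)^{-c_2/4}.$$
Insert this in (8). The remaining term $(\log n)^2/n$ is $O(\rho_n^{1+c})$ for small $c>0$, and $1+\epsilon/\rho_n\le2/\rho_n$. This proves (i).

(ii) Since $f\ge\epsilon$, we have $\Omega_j=\Omega_j(\nu)$ for $\nu=\min(n,2^j/\epsilon)$. Then (21) gives
$$\sqrt{\Omega_j}\le C_\epsilon\min(1,n2^{-j})^{p/4}\times\begin{cases}2^{j(1-\alpha p)/2},&\alpha p<1,\\ (1+j)^3,&\alpha p\ge1.\end{cases}$$
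The function $x\mapsto\sqrt x\log(2^{j+3}/x)$ increases on $(0,2^j]$. Taking $C_\epsilon\ge1$, the square of the displayed bound is at least $2^{-j}$. So the $j$th term in (8) is at most $C(1+j)$ times that bound.

By (10), $1-\alpha p<p/2$, so the terms decay geometrically once $2^j>n$, up to powers of $j$. Their sum is $O(n^{(1-\alpha p)/2}\log n)$ in the first case and $O((\log n)^5)$ in the second. ∎

### 6.5 Proof of Corollary 2

We need a Gaussian risk bound for a single level. The argument is a standard one for SLOPE; compare Bellec, Lecué and Tsybakov (2018).

**Lemma 4** *Let $z$ be standard normal in $\mathbb R^N$. If $\theta^0$ has $k$ nonzero entries, then for every $\theta$,*
$$E|S(\theta+\sigma z)-\theta|^2\le C|\theta-\theta^0|^2+C\sigma^2\{1+k\log(e^2N/k)\},$$
*where the term with the logarithm is zero for $k=0$.*

*Proof:* Obtain $z'$ from $z$ by truncating the entry with the $i$th largest absolute value to $[-w_i,w_i]$. Put $B=N^{-1}\sum_ie^{z_i^2/8}$. Then $|z|_{(i)}^2\le8\log(NB/i)$, $EB=2/\sqrt3$ and $\mathrm{Var}(B)\le\sqrt2/N$. Consequently
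$$E|z-z'|^2\le8N\,E\{\log(B/e)\}_+\le8N\,\mathrm{Var}(B)\le12.$$

Let $v=S(\theta^0+\sigma z')-\theta^0$. The optimality condition and the inequality $\langle z',v\rangle\le|v|_*$ give
$$|v|^2\le\sigma\{|v|_*+|\theta^0|_*-|\theta^0+v|_*\}.$$
Put $A_k^2=\sum_{i\le k}w_i^2\le8k\log(e^2N/k)$. Assign the first $k$ weights to the support of $\theta^0$, ordered by the size of its entries. Assign the others to the remaining coordinates, ordered by the size of the entries of $v$. This shows that
$$|\theta^0+v|_*\ge|\theta^0|_*-A_k|v|+\sum_{i>k}w_i|v|_{(i)}.$$
Hence $|v|\le2\sigma A_k$. As $S$ is nonexpansive,
$$|S(\theta+\sigma z)-\theta|\le2|\theta-\theta^0|+\sigma|z-z'|+2\sigma A_k.\qquad∎$$

Again replace $p$ by $\bar p$. First suppose that $D_0$ is applied to the data $\sqrt n\langle g,\phi_{J,k}\rangle+z_k/2$. At levels $j\le j_n$, use Lemma 4 with $\theta^0=\theta_j$. The total risk of these levels and the constant term is at most $C2^{j_n}/n=C\rho_n$.

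At a level $j>j_n$, let $\theta^0$ keep the $k$ entries of $\theta_j$ that exceed $n^{-1/2}$ in absolute value. Then
$$k+n|\theta_j-\theta^0|^2\le n^{p/2}\|\theta_j\|_{\ell^p}^p\le C2^{j_n}2^{-sp(j-j_n)}.$$
The risk at this level is therefore at most $C\rho_n(1+j-j_n)2^{-sp(j-j_n)}+C/n$. The levels $j\ge J$ contribute at most $CT^{-2s}$. The total is at most $C(\rho_n+J/n+T^{-2s})\le C\rho_n$.

It remains to compare these data with (2). Put $s_1=\min(s,1/2)$ and extend $g$ periodically. Since $|\theta_j|\le M2^{-js_1}$,
$$\|g(\cdot+x)-g\|\le C\sum_j\min(1,2^j|x|)\,|\theta_j|\le C|x|^{s_1}.$$
Let $c_k$ be the mean of $g$ on the $k$th bin $I_k$. Let $\tilde I_k$ be an arc of length at most $C/T$ containing $I_k$ and the support of $\phi_{J,k}$. Both $\|g\|_{I_k}=\mu_k/\sqrt n$ and $\langle g,\phi_{J,k}\rangle$ lie within $\|g-c_k\|_{\tilde I_k}$ of $c_k/\sqrt T$. Moreover,
$$\sum_k\|g-c_k\|_{\tilde I_k}^2\le T\int_{|x|\le C/T}\|g(\cdot+x)-g\|^2dx\le CT^{-2s_1}\le C\rho_n.$$
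Since $D_0$ is $1$-Lipschitz, $R(D_0,f)\le C\rho_n$. Now (11) follows from (9) and Theorem 2(i).

For $T\ge n$, the condition $T^{-2s}\le\rho_n$ holds whenever $s\ge\alpha/(1+2\alpha)$. This inequality is equivalent to $2\alpha^2/(1+2\alpha)\ge1/p-1/2$. For $J=\lceil\log_2n\rceil^2$, the condition holds for all large $n$, and the other values of $n$ are absorbed in $C$. ∎

### 6.6 Proof of Theorem 3

We perturb the density on intervals that rarely contain an observation. Such a perturbation moves the Gaussian mean much more than it moves the law of the sample. Ray and Schmidt-Hieber (2019) used this contrast to disprove asymptotic equivalence. Here we accumulate it over a hypercube.

*The family.* Fix nonzero smooth functions $0\le\chi,\chi_0\le1$, supported in $(0,1/2)$ and $(1/2,1)$ respectively. Let $h=2^{-l}\ge2/T$ and $1\le m\le1/(2h)$. For $\omega\in\{0,1\}^m$ and $\beta,\eta\ge0$, put
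$$g_\omega(x)=\beta+\kappa\chi_0(x)+\eta\sum_{k=1}^m\chi\big(x/h-k+1-\omega_k/2\big),\qquad f_\omega=g_\omega^2.$$
The norm of $g_\omega$ does not depend on $\omega$. In the choices below, $\beta$ stays bounded away from one and $m\eta^2h\to0$. So for large $n$ there is $\kappa\in[0,1/\|\chi_0\|]$ that makes every $f_\omega$ a density.

Consider the sum of bumps in $g_\omega$, including the factor $\eta$. Its $L^p$ norm is at most $\eta(mh)^{1/p}$. Use this bound at levels $i\le l$, and the vanishing moments at levels $i>l$. Its wavelet coefficients then satisfy
$$2^{i(\alpha+1/2-1/p)}\|\theta_i\|_{\ell^p}\le C\eta(mh)^{1/p}\,2^{i\alpha}2^{-r(i-l)_+}.$$
Hence $f_\omega\in\mathcal G(M_0,\beta^2)$ for a suitable $M_0$, provided
$$\eta(mh)^{1/p}\le h^\alpha. \tag{24}$$
We shall also arrange that
$$nh(\beta+\eta)^2\le1/100. \tag{25}$$

*One coordinate.* Let $\omega,\omega'$ differ only in coordinate $k$. Let $\lambda_+$ and $\lambda_-$ be the expected counts in a half of $[(k-1)h,kh)$ with and without the bump. The corresponding means in (2) differ by $\pm\Delta\xi_k$, where $\xi_k$ is a unit vector supported on the bins of that interval. The $\xi_k$ are orthonormal, and neither they nor $\Delta$ depend on the other coordinates. By the triangle and Cauchy–Schwarz inequalities,
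$$\Delta\ge\sqrt{\lambda_+}-\sqrt{\lambda_-}\ge c\eta\sqrt{nh}.$$
By (25), $\Delta^2\le2(\lambda_+-\lambda_-)\le1$, and
$$n\int|f_\omega-f_{\omega'}|=2(\lambda_+-\lambda_-)\le4\sqrt{\lambda_+}\,\Delta\le0.4\,\Delta.$$

Let $t_k$ be the midpoint of the two values of $\langle\mu,\xi_k\rangle$, and put $\Psi_k(y)=\sin(\langle y,\xi_k\rangle-t_k)$. Since $|\Psi_k|\le1$, the last display shows that any transform satisfies
$$|E_\omega\Psi_k(Y)-E_{\omega'}\Psi_k(Y)|\le0.4\,\Delta.$$
For $Y^*$ the same difference equals $2e^{-1/8}\sin(\Delta/2)\ge0.8\,\Delta$. Choose any coupling of $Y$ and $Y^*$ for each $\omega$. As the sine is $1$-Lipschitz,
$$E_\omega|\langle Y-Y^*,\xi_k\rangle|+E_{\omega'}|\langle Y-Y^*,\xi_k\rangle|\ge0.4\,\Delta.$$
Pass to second moments, average over $\omega$, and sum over $k$. This gives
$$\max_\omega\mathcal E(f_\omega)\ge0.04\,m\Delta^2/n\ge c\,m\eta^2h. \tag{26}$$

*Choice of parameters.* For (i), take $\beta=\sqrt{A\rho_n}$, $\eta=h^\alpha$ and $m=1/(2h)$. Let $h$ be the largest dyadic length not exceeding $c_0n^{-1/(1+2\alpha)}$. For small $c_0$, depending on $A$, conditions (24) and (25) hold. Also $h\ge2/T$ for large $n$. The right side of (26) is $ch^{2\alpha}/2\asymp\rho_n$.

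For (ii), take $\beta=\sqrt\epsilon$ and a dyadic $h$ with $1/(800n)<h\le1/(400n)$, so that $h\ge2/T$. If $p\ge2$, take $\eta=h^\alpha$ and $m=1/(2h)$. If $p<2$, take $\eta=1$ and $m=\lfloor h^{\alpha p-1}\rfloor$, which lies between $1$ and $1/(2h)$ for large $n$. In both cases (24) and (25) hold, and $m\eta^2h\asymp n^{-\alpha\bar p}$. ∎
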